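\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\title{Polynomial meeting times of coupled Gibbs samplers for high-dimensional Bayesian regression with shrinkage priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the coupled Gibbs samplers of Biswas, Bhattacharya, Jacob and Johndrow for linear regression with Half-$t$ shrinkage priors, including the Horseshoe. Those authors proved that two of their couplings have exponentially-tailed meeting times. Their proof concerns an idealized sampler, requires a compactly supported global prior, and gives a time scale at least exponential in the number of covariates $p$. They left open whether their recommended two-scale coupling has finite expected meeting time. We prove that all three couplings have exponentially-tailed meeting times, on a time scale polynomial in $p$ and in the norm of the design. The degree of the polynomial does not depend on the data. The result holds for the sampler as implemented, with slice and Metropolis steps, for the untruncated half-Cauchy global prior, and for every design matrix. The bound also involves an explicit function of the response, typically at least exponential in the sample size, and we show that a power of this function is unavoidable.
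\end{abstract}

\section{Introduction}

\subsection{Meeting times in high dimensions}

Two copies of a Markov chain Monte Carlo (MCMC) algorithm can be run jointly so that they become equal after a random number of iterations. Such pairs yield unbiased estimators \citep{glynn,jacob} and computable bounds on the distance to stationarity \citep{lag}. The cost of both methods is governed by the meeting time. A rate of convergence for a single chain does not bound this cost, since a given coupling can be far from optimal.

\citet{biswas} designed couplings for regression with shrinkage priors and ran them with about $10^5$ covariates. Their guarantees rest on a single iteration in which all $p$ local precisions happen to meet. The lower bound on the probability of this event is exponentially small in $p$. Here we follow the coupled chains over many iterations and obtain bounds that are polynomial in $p$.

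\subsection{Regression with Half-$t(\nu)$ priors}

Let $X\in\R^{n\times p}$ have columns $X_1,\dots,X_p$ and let $y\in\R^n$. The model is
\[
y\mid\beta,\sigma^2\sim\mathcal N(X\beta,\sigma^2I_n),\qquad
\beta_j\mid\sigma^2,\xi,\eta\overset{ind}{\sim}\mathcal N\Big(0,\frac{\sigma^2}{\xi\eta_j}\Big),\qquad
\sigma^2\sim\mathrm{InvGamma}\Big(\frac{a_0}2,\frac{b_0}2\Big),
\]
where $a_0,b_0>0$ and $\sigma^2,\xi,\eta_1,\dots,\eta_p$ are independent a priori. The local scales $\eta_j^{-1/2}$ are Half-$t$ with $\nu\ge1$ degrees of freedom. Thus $\eta_j$ has density $\pi_\eta(z)\propto z^{\nu/2-1}(1+\nu z)^{-s}$, where $s=(1+\nu)/2$. The Horseshoe \citep{carvalho} is obtained for $\nu=1$. On the global precision we assume the following.

\begin{Assumption}\label{ass}
The prior density $f$ of $\zeta=\log\xi$ is log-concave, and there is $\kappa>0$ such that $f(z+h)\ge e^{-\kappa h}f(z)$ for all $z\in\R$ and $h\ge0$.
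\end{Assumption}

This holds with $\kappa=1/2$ when $\xi^{-1/2}$ is half-Cauchy, which is the prior in the experiments of \citet{biswas}. It also holds when $\xi^{-1/2}$ is Half-$t$, half-Normal, uniform on $(0,1)$, or half-Cauchy restricted to $(0,1)$.

\subsection{Our contribution}

\citet[Propositions 2.2 and 3.4]{biswas} prove exponential tails for the meeting times of their one-scale and switch-to-CRN couplings. Theorem \ref{th:main} improves on these results in four respects.
\begin{enumerate}
\item The time scale is polynomial in $p$, with a degree that does not depend on the data.
\item The two-scale coupling is covered, for every positive threshold. This settles the question left open in their Section 3.2.
\item The half-Cauchy prior is allowed without truncation.
\item The slice and Metropolis steps are analyzed as implemented, instead of being replaced by exact conditional draws.
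\end{enumerate}

Section \ref{sec:algo} recalls the algorithms. Section \ref{sec:results} states the theorem, describes its proof and gives a lower bound. It also treats the two-scale coupling under truncated priors. All proofs are in the appendices.

\section{Coupled MCMC with Half-$t(\nu)$ priors}\label{sec:algo}

The algorithms in this section are those of \citet{biswas}, whose sampler extends that of \citet{johndrow}.

\subsection{The blocked Gibbs sampler}

Write $N=(n+a_0)/2$, $\lambda_j=1/(\xi\eta_j)$, and
\[
Z=X\Diag(\lambda)^{1/2},\qquad A=ZZ^T,\qquad M=I_n+A,\qquad Q=b_0+y^TM^{-1}y .
\]
Let $G_{m,T}$ be the distribution with density proportional to $z^{s-1}e^{-mz}$ on $(0,T)$. One iteration updates $\theta=(\beta,\eta,\sigma^2,\xi)$ in four steps.
\begin{enumerate}
\item (Slice step.) Independently for each $j$, draw $U_j\sim\mathrm{Uniform}(0,1)$ and replace $\eta_j$ by a draw from $G_j=G_{m_j,T_j}$, where
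\[
m_j=\frac{\xi\beta_j^2}{2\sigma^2},\qquad T_j=\frac{U_j^{-1/s}(1+\nu\eta_j)-1}{\nu}.
\]
\item (Metropolis step.) Propose $\zeta^*\sim\mathcal N(\zeta,\sigma_{\rm MH}^2)$. Accept or reject it for the target proportional to $f(\zeta)|M|^{-1/2}Q^{-N}$.
\item Draw $\sigma^2\sim\mathrm{InvGamma}(N,Q/2)$.
\item Draw $r\sim\mathcal N(0,I_p)$ and $\delta\sim\mathcal N(0,I_n)$. Following \citet{fast}, set $\beta_j=\sigma\lambda_j^{1/2}g_j$, where
\begin{equation}\label{eq:g}
g=r+Z^TM^{-1}(y/\sigma-Zr-\delta).
\end{equation}
\end{enumerate}

Steps 3 and 4 draw $(\sigma^2,\beta)$ from its posterior given $(\eta,\xi)$, and leave $m_j=g_j^2/(2\eta_j)$. Put $u_j=\log\eta_j$ and $x=(u,\zeta)\in\R^p\times\{f>0\}$. Then $(x_t)_{t\ge1}$ is a Markov chain, whose kernel $P$ consists of Steps 3, 4, 1, 2 in that order. We write $\pi_0$ for the prior and $\pi$ for the posterior, of $x$ or of $\theta$.

\subsection{Three coupling strategies}

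A tilde marks the second chain. The proposals in Step 2 are drawn from the maximal coupling with independent residuals, and one uniform variable decides both acceptances. Step 3 is maximally coupled. The variables $r$, $\delta$ and $U_1,\dots,U_p$ are shared.

It remains to couple $G_j$ and $\tilde G_j$. This is done either maximally or with common random numbers (CRN), which means that both quantile functions are evaluated at the same uniform variable.
\begin{itemize}
\item The \emph{one-scale} strategy uses a maximal coupling for every $j$.
\item The \emph{two-scale} strategy has a threshold $d_0\in(0,1]$. Let $d$ be the conditional probability, given $(\theta,\tilde\theta)$, that the one-scale strategy would return different vectors of local precisions. Let $\hat d\ge0$ be an unbiased estimate of $d$ computed from auxiliary random numbers. All components are coupled maximally if $\hat d\le d_0$, and with CRN otherwise.
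\item The \emph{switch-to-CRN} strategy scans the components in a fixed or independently randomized order. It couples maximally until the first failure and uses CRN afterwards.
\end{itemize}
The choice $\hat d=d$ is allowed, as are both Monte Carlo estimates of \citet[Section 3.1]{biswas}, with any number of samples. For the other two strategies we set $d_0=1$ in our bounds.

Fix a lag $L\ge1$. Draw $\theta_0$ and $\tilde\theta_0$ independently from the prior, advance the first chain by $L$ iterations, and then run the chains jointly. The meeting time is $\tau=\inf\{t\ge L:\theta_t=\tilde\theta_{t-L}\}$. The chains stay together after meeting.

\section{Meeting times in high-dimensional settings}\label{sec:results}

\subsection{A polynomial bound}

Let $\|X\|_F$ be the Frobenius norm, and define
\[
B=\Big(1+\frac{\|y\|^2}{b_0}\Big)^{(n+a_0)/2},\qquad
\chi=\begin{cases}1&\text{if }\nu>1,\\ \log(2+n+\log B)&\text{if }\nu=1.\end{cases}
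\]
Neither quantity depends on $p$ or $X$.

\begin{Th}\label{th:main}
Let $\nu\ge1$ and let Assumption \ref{ass} hold. There is a constant $C$, depending only on $\nu$, $f$, $\sigma_{\rm MH}$ and $d_0$, with the following property. For all $n,p,X,y,a_0,b_0$, every lag $L$ and each of the three strategies,
\[
\PP(\tau>L+t)\le2e^{-t/t_*}\quad\text{for all }t\ge0,\qquad
t_*=\{2p(1+\|X\|_F)\}^{C}B^{C\chi}.
\]
\end{Th}

In particular $\E[\tau]\le L+4t_*$. For all three strategies, the theorem verifies the tail condition behind the diagnostics of \citet{lag} and the estimators of \citet{jacob}.

For standardized columns, $\|X\|_F=\sqrt{np}$. With $n$ and $y$ fixed, the expected meeting time is then polynomial in $p$, uniformly over designs. Hence the exponential growth that \citet{biswas} observed for the one-scale coupling at $n=100$ cannot persist as $p\to\infty$. If $n$ grows and $\|y\|$ is polynomial in $n$, then $\log t_*$ is $O(\log p+n\log n)$ for $\nu>1$, and $O(\log p+n\log^2n)$ for the Horseshoe.

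Most earlier theory for these posteriors concerns a single chain. \citet{johndrow} proved geometric ergodicity with truncated local and global priors, and \citet{biswas} removed the local truncation. For related samplers, \citet{bkp} replaced the global truncation by moment conditions. \citet{hamura} weakened or removed those conditions for samplers with other parameterizations. Explicit bounds on meeting times of Gibbs samplers are available for Gaussian targets \citep{ceriani}, and a recent preprint (arXiv:2612.07272) gives efficiency bounds for contractive couplings. Theorem \ref{th:main} assumes no contraction, and the posterior may be multimodal.

\subsection{How the chains meet}

From now on $c$ and $C$ are positive constants, which may change from line to line and depend only on $\nu,f,\sigma_{\rm MH},d_0$. Put
\[
D=2p(1+\|X\|_F)B .
\]
The theorem follows from two propositions, both under Assumption \ref{ass}. The first takes the place of a drift condition.

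\begin{Prop}\label{prop:gap}
The norm of $P$ on the mean-zero functions in $L^2(\pi)$ is at most $1-D^{-C}$.
\end{Prop}

In the coordinates $x$, the posterior is within a factor $B$ of a log-concave distribution. The proof combines this with the standard argument from isoperimetry and overlap of nearby transitions \citep{lovasz,andrieu}. The second proposition is the main step.

\begin{Prop}\label{prop:meet}
There are a set $\cK$ with $\pi(\cK)\ge63/64$ and an integer $k\le C\log(DB^\chi)$ with the following property. Two copies of $P$, started anywhere in $\cK$ and coupled by any of the three strategies, are equal after $k$ steps with probability at least $(DB^\chi)^{-C}$.
\end{Prop}

To prove it, we force the two global precisions to increase for $k$ iterations, while the local precisions evolve freely. The likelihood then becomes negligible. Each pair $(\eta_j,\tilde\eta_j)$ follows an almost monotone coupling, whichever strategy is used, and the chains approach each other geometrically. One maximal coupling finishes the job, as in the one-shot coupling of \citet{oneshot}. Our use of monotonicity extends an observation of \citet[Proposition 3.1]{biswas} about exact conditional draws.

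The difficulty is that the forced proposals have to be accepted. The product of their acceptance ratios resembles an annealed importance sampling weight \citep{neal}. If $\eta$ were frozen, the product would telescope and the response would cost a single factor $B$. But $\eta$ can move to compensate for $\xi$, and the naive cost $B^k$ makes the degree in $p$ depend on the data. We therefore adapt the size of each forced step to the slope of the marginal likelihood. This restores telescoping in expectation. For the Horseshoe, $1/\eta_j$ has infinite conditional mean, and we also need a tail bound on leverages. This is the source of the factor $\chi$.

\subsection{Impact of the response and of truncation}

A power of $B$ is needed in Theorem \ref{th:main}, whatever the coupling. For $\nu>1$ the dependence on $B$ is therefore optimal up to the value of the exponent.

\begin{Prop}\label{prop:lower}
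Let $\xi^{-1/2}$ be half-Cauchy and let $e_1$ be the first basis vector of $\R^n$. Take $p=1$, $y=\sqrt{3b_0}\,e_1$ and $X=B^{-1/4}e_1$, where $B=4^N$. For all large $n$, and then all large $L$, every coupling under which the chains stay together after meeting has $\PP(\tau>L+B^{1/11})\ge1/2$.
\end{Prop}

Assumption \ref{ass} excludes priors that bound $\xi$ from above. The two-scale coupling is also valid for the usual truncated priors, although we obtain no polynomial rate there.

\begin{Prop}\label{prop:compact}
In place of Assumption \ref{ass}, suppose that $f$ lies between two positive constants on a compact interval and vanishes outside it. Then, for all data and each of the three strategies, the tail bound of Theorem \ref{th:main} holds with some finite $t_*$.
\end{Prop}

\section{Discussion}

We have shown that the couplings of \citet{biswas}, as they are used in practice, have exponentially-tailed meeting times on a scale polynomial in the number of covariates. We have not computed the constant $C$, and the bound is not a numerical guide to run lengths. Three questions remain.
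\begin{enumerate}
\item \emph{Growth in $p$.} Our proof uses rare visits to a region where the likelihood is flat. We do not know whether meeting times are polylogarithmic in $p$ for fixed $n$ and $y$.
\item \emph{Comparison of strategies.} Our bound is the same for all three strategies. It does not explain the empirical advantage of the two-scale coupling over the one-scale coupling.
\item \emph{Typical data.} Proposition \ref{prop:lower} is a worst-case statement. For sparse signals and well-conditioned designs, it may be possible to replace $B$ by a much smaller quantity.
\end{enumerate}

\appendix

\section{Proofs for a single chain}

We write $|x|$ for the supremum norm of a vector, and use a prime for the state after one step of $P$. Since $D\ge2$, constant factors can be absorbed in $D^C$. Under $\pi_0$ the coordinates of $x$ are independent and log-concave, so they have exponential tails. The density of $u_j$ lies between $ce^{-\nu|u_j|/2}$ and $Ce^{-|u_j|/2}$.

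\subsection{Initial technical results}

Define
\[
v=M^{-1}y,\qquad \Psi=N\log(Q/b_0)\in[0,\log B],\qquad S=\partial_\zeta\Psi=N\,v^TAv/Q .
\]
Then $d\pi/d\pi_0=\cL/\pi_0(\cL)$, where $\cL=Be^{-\Psi}|M|^{-1/2}$. The determinant $|M|$ is nonincreasing in $\zeta$. By Assumption \ref{ass}, a proposal $\zeta^*\ge\zeta$ is therefore accepted with probability at least
\begin{equation}\label{eq:accept}
\exp\big[-\kappa(\zeta^*-\zeta)-\{\Psi(\eta,\zeta^*)-\Psi(\eta,\zeta)\}\big].
\end{equation}

\begin{Lemma}[The marginal likelihood]\label{lem:psi}
\textup{(a)} $0\le S\le\min(1,\tr A)\log B$.

\textup{(b)} If $I$ is an interval of length at least $1$, then $\sup_IS(\eta,\cdot)\le e^2\int_IS(\eta,z)\,dz$.

\textup{(c)} $\Psi$ is a convex, nonincreasing function of the positive semidefinite matrix $A$. Moreover $\Psi(A')\ge\Psi(A)$ whenever $v^TA'v\le v^TAv$, where $v=(I_n+A)^{-1}y$.
\end{Lemma}

\begin{proof}
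In an eigenbasis of $A$, with eigenvalues $a_i$, we have $v^TAv=\sum_iy_i^2a_i/(1+a_i)^2\le\min(1,\tr A)(Q-b_0)$. Also $N(1-b_0/Q)\le\Psi$. This gives (a).

Each $a_i$ is proportional to $e^{-\zeta}$. So each nonzero term of the sum has logarithmic derivative in $[-1,1]$, and so does $Q$. Hence $S(\eta,\cdot)$ vanishes identically or has a $2$-Lipschitz logarithm, which gives (b).

For (c), assume $y\ne0$. The function $1/(y^TM^{-1}y)=\min\{z^TMz:z^Ty=1\}$ is positive and concave in $A$. Thus $\log(y^TM^{-1}y)$ is convex, and so is its image under the increasing convex map $t\mapsto\log(b_0+e^t)$. The remaining claims follow from
\[
Q(A')\ge b_0+2v^Ty-v^T(I_n+A')v=Q(A)+v^T(A-A')v.\qedhere
\]
\end{proof}

\begin{Lemma}[The slice distribution]\label{lem:gamma}
We have $\TV(G_{m,T},G_{\tilde m,\tilde T})\le s|\log(m/\tilde m)|+s|\log(T/\tilde T)|$. For $0<a<s$,
\[
\int z^{-a}\,G_{m,T}(dz)\le\Big(1+\frac{ea}{s-a}\Big)(m+1/T)^a .
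\]
Finally $T_j\ge\eta_j$, and for fixed $U_j$ the function $u_j\mapsto\log T_j$ is increasing and $1$-Lipschitz.
\end{Lemma}

\begin{proof}
Let $I(m,T)=\int_0^Tz^{s-1}e^{-mz}dz$. For $b\ge1$, a change of variables gives $I(m,T)\le I(m,bT)=b^sI(bm,T)\le b^sI(m,T)$. Hence $G_{m,bT}\ge b^{-s}G_{m,T}$ and $G_{m,T}\ge b^{-s}G_{bm,T}$. The first claim follows from $1-b^{-s}\le s\log b$.

Let $z_0=1/(m+1/T)$. Then $I(m,T)\ge e^{-1}z_0^s/s$, so $G_{m,T}((0,tz_0])\le et^s$ for $t\le1$. Integrating this tail bound gives the second claim. The last follows from $T_j=U_j^{-1/s}\eta_j+(U_j^{-1/s}-1)/\nu$.
\end{proof}

Set $\alpha=1$ if $\nu>1$ and $\alpha=3/4$ if $\nu=1$, so that $\alpha<s$. Let $G_j^0=G_{m_j^0,T_j}$ with $m_j^0=r_j^2/(2\eta_j)$. This is what $G_j$ would be if $X$ were zero.

\begin{Lemma}[The local update]\label{lem:local}
There is a constant $C_1\ge e$ such that, with $F(x)=C_1\{1+S(x)\}$, one step of $P$ from $x$ satisfies the following.

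\textup{(a)} $\E\|g\|^2\le p+2\log B$.

\textup{(b)} $\E[(\eta_j/\eta_j')^a]\le F(x)$ for $a\in\{1/2,\alpha\}$, and $\E[(1+\nu\eta_j')^{1/2}]\le2(1+\nu\eta_j)^{1/2}$.

\textup{(c)} $\E\,\TV(G_j,G_j^0)\le\cE(x)$, where $\cE(x)=C\{(1+\log B)\tr A\}^{1/5}$.
\end{Lemma}

\begin{proof}
Given $\sigma$, the vector $g$ has mean $Z^Tv/\sigma$ and covariance $(I_p+Z^TZ)^{-1}\preceq I_p$. As $\E[\sigma^{-2}]=2N/Q$, we get $\E\|Z^Tv/\sigma\|^2=2S$. This proves (a), and also $\E g_j^2\le1+2S$.

By Lemma \ref{lem:gamma}, $\E[(\eta_j/\eta_j')^a\mid g]\le C(1+g_j^2/2)$. Also $1+\nu\eta_j'\le U_j^{-1}(1+\nu\eta_j)$ and $\E U_j^{-1/2}=2$. This proves (b).

Since $Zr+\delta\sim\mathcal N(0,M)$ independently of $\sigma$,
\[
\varepsilon^5:=\E\|g-r\|^2=2S+\tr(M^{-1}A)\le(1+2\log B)\tr A .
\]
For (c) we may assume $0<\varepsilon\le1$. Outside an event of probability at most $3\varepsilon$, we have $|g_j-r_j|\le\varepsilon^2$ and $|r_j|\ge2\varepsilon$. Then $|\log(m_j/m_j^0)|\le2\varepsilon$. By Lemma \ref{lem:gamma}, $\E\,\TV(G_j,G_j^0)\le(3+2s)\varepsilon$.
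\end{proof}

\begin{Lemma}[Prior and posterior]\label{lem:warm}
We have $d\pi/d\pi_0\le D^C$. For every measurable $\phi$ with values in $[0,1]$, we have $\pi_0(\phi)\le CD\,\pi(\phi)^{c/p}$.
\end{Lemma}

\begin{proof}
With prior probability at least $1/2$, $|u|\le C\log(2p)$. By Assumption \ref{ass}, $\pi_0(\zeta\ge b)\ge ce^{-\kappa b}$ for $b\ge0$. Since $\tr A\le\|X\|_F^2e^{|u|-\zeta}$, it follows that $\pi_0(\tr A\le1)\ge D^{-C}$. On this event $\cL\ge e^{-1/2}$, and everywhere $\cL\le B$. This proves the first claim.

Next, $|M|=|I_p+Z^TZ|\le(1+\tr A)^p$, so $d\pi_0/d\pi\le B\{(1+\|X\|_F)e^{|x|}\}^p$. Choose $c_0\in(0,1)$ with $\pi_0(e^{c_0|x|})\le Cp$, and put $\varepsilon=c_0/p$. Then $\pi\{(d\pi_0/d\pi)^{1+\varepsilon}\}=\pi_0\{(d\pi_0/d\pi)^\varepsilon\}\le CD$. H\"older's inequality gives the second claim.
\end{proof}

The next lemma is needed only for the Horseshoe. The leverage $\varpi_j(\eta)$ is the least $\varpi\ge0$ such that $X_jX_j^T/\eta_j\preceq\varpi\sum_lX_lX_l^T/\eta_l$. The leverages are the diagonal entries of the orthogonal projection onto the row space of $Z$. They lie in $[0,1]$ and sum to at most $n$. Put $\Lambda(\eta)=\sum_j\varpi_j(\eta)^{3/4}$.

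\begin{Lemma}[Leverages]\label{lem:lev}
Let $\nu=1$. There is an absolute constant $C_2\ge1$ such that $\pi_0(\Lambda>C_2nq)\le e^{-q}$ for every integer $q\ge8$.
\end{Lemma}

\begin{proof}
For $\varepsilon\in\{1/2,1/4,\dots\}$, let $n_\varepsilon$ be the number of leverages in $(\varepsilon,2\varepsilon]$. Fix a set $I$ of $q$ indices. Let $E_I$ be the event that $\varpi_j\in(\varepsilon,2\varepsilon]$ for all $j\in I$. Let $E_I'$ be the event that $\varpi_j\ge1/(3q)$ for all $j\in I$.

Take $\eta\in E_I$ and multiply $\eta_j$ by $\varepsilon$ for each $j\in I$. In the semidefinite order, the matrix $\sum_lX_lX_l^T/\eta_l$ grows by a factor at most $1+2q$. The new leverage of $j\in I$ is thus at least $\varpi_j/\{\varepsilon(1+2q)\}$, and the new point lies in $E_I'$.

This map is a translation in $u$, and the prior log-density of each $u_j$ is $1/2$-Lipschitz. Hence $\pi_0(E_I)\le\varepsilon^{-q/2}\pi_0(E_I')$. At most $3nq$ leverages can be as large as $1/(3q)$. Summing over $I$ gives
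\[
\E_{\pi_0}\binom{n_\varepsilon}{q}\le\varepsilon^{-q/2}\binom{3nq}{q}\le(3en\varepsilon^{-1/2})^q .
\]
As $\binom aq\ge(a/q)^q$ for $a\ge q$, Markov's inequality gives $\pi_0(n_\varepsilon\ge3e^2nq\varepsilon^{-5/8})\le e^{-q}\varepsilon^{q/8}$. These probabilities sum to at most $e^{-q}$. If none of the events occurs, then $\Lambda\le\sum_\varepsilon3e^2nq\varepsilon^{-5/8}(2\varepsilon)^{3/4}\le C_2nq$.
\end{proof}

\subsection{Spectral gap}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
\emph{Isoperimetry.} Let $\mu\propto|M|^{-1/2}\pi_0$, which is the posterior for $y=0$. Let $X_I$ consist of the columns indexed by $I$. The expansion in principal minors
\[
|M|=\sum_{I\subset\{1,\dots,p\}}\det(X_I^TX_I)\prod_{j\in I}e^{-u_j-\zeta}
\]
shows that $\log|M|$ is convex in $x$. So $\mu$ is log-concave.

We use the following inequality \citep{kls,bobkov}, in its integrated form. There is an absolute $c>0$ such that, for every log-concave distribution $\mu$ with a density and every measurable partition $E_1,E_2,E_3$,
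\[
\mu(E_3)\ge c\,\mu(\|x\|^2)^{-1/2}\operatorname{dist}(E_1,E_2)\min\{\mu(E_1),\mu(E_2)\}.
\]
Lemma \ref{lem:warm} with $y=0$ gives $\mu(\|x\|^2)\le D^C$. Since $B^{-1}\le d\pi/d\mu\le B$,
\begin{equation}\label{eq:iso}
\pi(E_3)\ge D^{-C}\operatorname{dist}(E_1,E_2)\min\{\pi(E_1),\pi(E_2)\}.
\end{equation}

\emph{Overlap.} Suppose $|x-\tilde x|\le\Delta\le1$. Given $x$, the vector $b=\beta/\sigma$ has density proportional to $H(b)\exp\{-\sum_jb_j^2/(2\lambda_j)\}$, where $H$ does not depend on $x$. By Lemma \ref{lem:local}(a), the symmetrized Kullback--Leibler divergence between the laws of $b$ and $\tilde b$ is
\[
\frac12\sum_j(\tilde\lambda_j^{-1}-\lambda_j^{-1})(\E b_j^2-\E\tilde b_j^2)\le(e^{2\Delta}-1)(p+2\log B).
\]
Couple $b$ and $\tilde b$ maximally. When they are equal, Lemma \ref{lem:gamma} allows us to make $\eta'=\tilde\eta'$ except with probability $2sp\Delta$. By Pinsker's inequality, a choice $\Delta=D^{-C}$ gives $\eta'=\tilde\eta'$ with probability at least $1/2$.

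By \eqref{eq:accept}, both chains then propose and accept the same point of $\max(\zeta,\tilde\zeta)+[0,1]$ with probability at least $c/B$. Thus $\TV(P(x,\cdot),P(\tilde x,\cdot))\le1-\varepsilon$, with $\varepsilon=c/B$.

\emph{Conductance.} Let $P^\dagger$ be the time reversal of $P$. The kernel $R=PP^\dagger$ is reversible and positive semidefinite, and it inherits the overlap bound. Given $E$ with $\pi(E)\le1/2$, put
\[
E_1=\{x\in E:R(x,E^c)<\varepsilon/2\},\qquad E_2=\{x\in E^c:R(x,E)<\varepsilon/2\},
\]
and let $E_3$ be the rest of the space. The overlap bound gives $\operatorname{dist}(E_1,E_2)\ge\Delta$. If $\pi(E_1)$ or $\pi(E_2)$ is less than $\pi(E)/2$, then $\pi(E_3)\ge\pi(E)/2$. Otherwise \eqref{eq:iso} gives $\pi(E_3)\ge D^{-C}\pi(E)$. In both cases, by reversibility,
\[
\int_ER(x,E^c)\,\pi(dx)\ge\frac\varepsilon4\pi(E_3)\ge D^{-C}\pi(E).
\]
A reversible kernel whose flow out of every such $E$ is at least $\Phi\pi(E)$ has spectral gap at least $\Phi^2/8$ \citep{ls}. On mean-zero functions, therefore, $\|P\|^2=\|R\|\le1-D^{-C}$.
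\end{proof}

\section{Proofs for the coupled chains}

\subsection{One coupled iteration}

Let $P_0$ be the kernel on $(0,\infty)$ that draws from $G_j^0$, averaged over $(r_j,U_j)$. It has invariant law $\pi_\eta$.

\begin{Lemma}[Approximate monotonicity]\label{lem:mono}
Let $\psi:(0,\infty)\to[0,1]$ be nondecreasing.

\textup{(a)} $P_0\psi$ is nondecreasing. There is a constant $\rho<1$ such that $|P_0^k\psi(z)-\pi_\eta(\psi)|\le C\rho^ke^{\nu|\log z|/4}$ for all $z$ and $k$.

\textup{(b)} Under each strategy, one step from $(x,\tilde x)$ satisfies $|\E\psi(\eta_j')-P_0\psi(\eta_j)|\le\cE(x)$ and
\[
\E|\psi(\eta_j')-\psi(\tilde\eta_j')|\le|P_0\psi(\eta_j)-P_0\psi(\tilde\eta_j)|+2\cE(x)+2\cE(\tilde x).
\]

\textup{(c)} Under each strategy, $\PP(\eta'\ne\tilde\eta'\mid\theta,\tilde\theta)\le(1+1/d_0)\sum_j\E[\TV(G_j,\tilde G_j)\mid\theta,\tilde\theta]$.
\end{Lemma}

\begin{proof}
Suppose $\eta_j\le\tilde\eta_j$. Then $m_j^0\ge\tilde m_j^0$ and $T_j\le\tilde T_j$, so the likelihood ratio of $\tilde G_j^0$ to $G_j^0$ is nondecreasing. Hence there is $z_*>0$ such that the density of $\tilde G_j^0-G_j^0$ is nonpositive below $z_*$ and nonnegative above it. In particular $P_0\psi$ is nondecreasing.

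Proposition \ref{prop:gap} with $p=1$, $X=0$ and $y=0$ shows that $P_0^k\psi-\pi_\eta(\psi)$ has norm at most $\rho^k$ in $L^2(\pi_\eta)$. This function is monotone. So on one of $(0,z]$ and $[z,\infty)$, its absolute value is at least its absolute value at $z$. Both sets have mass at least $ce^{-\nu|\log z|/2}$. This proves (a).

The first bound in (b) follows from Lemma \ref{lem:local}(c). For the second, assume by symmetry that $\eta_j\le\tilde\eta_j$. Condition on everything that precedes the draw from $(G_j,\tilde G_j)$, including the choice of coupling. Put $\varepsilon=\TV(G_j,G_j^0)+\TV(\tilde G_j,\tilde G_j^0)$. Under CRN, the conditional expectation of $|\psi(\eta_j')-\psi(\tilde\eta_j')|$ is
\[
\int_0^1|\tilde G_j(\psi>a)-G_j(\psi>a)|\,da\le\tilde G_j^0(\psi)-G_j^0(\psi)+\varepsilon .
\]
Under a maximal coupling it is at most
\[
\int|\psi-\psi(z_*)|\,d|\tilde G_j-G_j|\le\int|\psi-\psi(z_*)|\,d|\tilde G_j^0-G_j^0|+2\varepsilon=\tilde G_j^0(\psi)-G_j^0(\psi)+2\varepsilon .
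\]
The last expression is thus a bound for either choice. Taking its expectation proves (b).

For (c), let $a$ denote the sum in the statement. If $\eta'\ne\tilde\eta'$, then a maximal coupling was attempted and failed, or the two-scale strategy found $\hat d>d_0$. These events have conditional probabilities at most $a$ and $d/d_0\le a/d_0$.
\end{proof}

\begin{Lemma}[The proposals]\label{lem:prop}
For all $\zeta,\tilde\zeta$ and $h\ge1$ there is a set $E_h$ of proposal pairs, of probability at least $e^{-Ch^2}$, on which
\[
\zeta^*-\zeta\in[h,6h],\qquad\tilde\zeta^*-\tilde\zeta\in[h,6h],\qquad|\zeta^*-\tilde\zeta^*|\le(|\zeta-\tilde\zeta|-h/8)_+ .
\]
\end{Lemma}

\begin{proof}
Assume $\Delta=\tilde\zeta-\zeta\ge0$, and let $\varphi$ be the $\mathcal N(0,\sigma_{\rm MH}^2)$ density. If $\Delta\le4h$, take the event $\zeta^*=\tilde\zeta^*\in\tilde\zeta+[h,2h]$. Its probability is at least $h\varphi(6h)$.

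If $\Delta>4h$, require $\zeta^*-\zeta\in[5h/4,3h/2]$ and $\tilde\zeta^*-\tilde\zeta\in[h,9h/8]$. At an increment $z\in[h,3h/2]$, the unnormalized residual densities are $\varphi(z)-\varphi(z\mp\Delta)$. Both are at least $c\varphi(z)$, because $\Delta(\Delta-2z)\ge4$. The residuals are independent, so the probability is at least $ch^2\varphi(3h/2)^2$.
\end{proof}

\subsection{The forced process}

In this subsection the coupled copies of $P$ start from fixed points $x_0,\tilde x_0$, and $\PP$ denotes their law. We define a second law $\PP^*$ on paths of the pair, with natural filtration $(\cF_t)$.

At step $t$, draw $(\eta_t,\tilde\eta_t)$ exactly as under $\PP$. Let $h_t$ be the least $h\in\{1,6,6^2,\dots\}$ such that $h\ge4\log F$ at each of the points
\[
x_{t-1},\quad\tilde x_{t-1},\quad(\eta_t,\zeta_{t-1}+z),\quad(\tilde\eta_t,\tilde\zeta_{t-1}+z),\qquad0\le z\le6h .
\]
It exists because $F$ is bounded, and $h_t\ge6$ because $F\ge e$. Draw the proposals conditionally on $E_{h_t}$, and accept both.

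Write $F_t=F(x_t)$, and let $\lambda_t,A_t,\Psi_t$ be evaluated at $x_t$. A superscript $-$ denotes evaluation at $(\eta_t,\zeta_{t-1})$, just before the forced move. Put
\[
w_0=\tilde w_0=\log B,\qquad w_t=\Psi_t-\Psi_t^-\in[0,\log B],\qquad W_k=\sum_{t=0}^k(w_t+\tilde w_t).
\]

\begin{Lemma}[Change of measure and contraction]\label{lem:forced}
\textup{(a)} $F_t\le C(1+w_t)$ for all $t\ge0$.

\textup{(b)} For $k\ge1$ and $E\in\cF_k$, $\PP(E)\ge\E^*[\one_Ee^{-C(k+W_k)}]$.

\textup{(c)} For $a\in\{1/2,\alpha\}$,
\[
\E^*[\lambda_{t+i,j}^a\mid\cF_t]\le e^{-i}\lambda_{t,j}^a\quad(i\ge0),\qquad
\E^*[(\lambda^-_{t+i,j})^a\mid\cF_t]\le e^{2-i}\lambda_{t,j}^a\quad(i\ge2).
\]
\end{Lemma}

\begin{proof}
For $t\ge1$, $w_t$ is the integral of $S(\eta_t,\cdot)$ over $[\zeta_{t-1},\zeta_t]$. By Lemma \ref{lem:psi}(b), $F(\eta_t,\cdot)\le C(1+w_t)$ on this whole interval. Together with $S(x_0)\le\log B$, this gives (a).

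The value $h_t/6$ fails the defining condition. So $h_t<24\log F$ at $x_{t-1}$, at $\tilde x_{t-1}$, or at one of the listed points with $z\le h_t$. Each point of the last kind lies on an interval traversed at step $t$. Hence
\[
h_t^2\le C(1+w_{t-1}+\tilde w_{t-1}+w_t+\tilde w_t).
\]
Under $\PP$, the set $E_{h_t}$ has conditional probability at least $e^{-Ch_t^2}$. By \eqref{eq:accept} and the use of a common uniform variable, a pair in this set is accepted by both chains with probability at least $e^{-6\kappa h_t-w_t-\tilde w_t}$. The transition kernel under $\PP$ thus dominates the kernel under $\PP^*$ multiplied by $e^{-Ch_t^2-w_t-\tilde w_t}$. Taking the product over $t\le k$ gives (b).

Lemma \ref{lem:local}(b) gives $\E^*[(\lambda^-_{t+1,j})^a\mid\cF_t]\le F_t\lambda_{t,j}^a$. The definition of $h_{t+1}$ gives $\lambda_{t+1,j}\le(F_tF_{t+1})^{-2}\lambda^-_{t+1,j}$. As $a\ge1/2$,
\[
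\E^*[F_{t+1}\lambda_{t+1,j}^a\mid\cF_t]\le\lambda_{t,j}^a .
\]
Since $F\ge e$, iteration gives the first bound in (c). The second follows from
\[
\E^*[(\lambda^-_{t+i,j})^a\mid\cF_t]\le\E^*[F_{t+i-1}\lambda_{t+i-1,j}^a\mid\cF_t]\le\E^*[\lambda_{t+i-2,j}^a\mid\cF_t].\qedhere
\]
\end{proof}

We now define $\cK$. By Lemma \ref{lem:warm}, we can choose $\ell$ with $1+\log D\le\ell\le C\log D$ and $\pi(|x|>\ell)\le1/128$. Let $q=\lceil C_3n\ell^3\rceil$. The constant $C_3\ge8$ is fixed at the end of this subsection, and until then no other constant depends on it.

If $\nu>1$, put $\cK=\{|x|\le\ell\}$ and $i_*=2$. If $\nu=1$, put
\[
\cK=\Big\{x:|x|\le\ell,\ \sum_{t=1}^qP^t(x,\{\Lambda>C_2nq\})\le e^{-q/2}\Big\},\qquad
i_*=2+\big\lceil\log\{C_2nq(1+\log B)\}\big\rceil .
\]
By stationarity, Markov's inequality and Lemmas \ref{lem:warm} and \ref{lem:lev}, $\pi(\cK^c)\le1/128+qD^Ce^{-q/2}$. This is at most $1/64$ when $C_3$ is large.

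\begin{Lemma}[Telescoping]\label{lem:work}
There is a constant $c_1>0$ such that, if $x_0,\tilde x_0\in\cK$ and $1\le k\le c_1q/\ell$, then $\E^*W_k\le4k+3i_*\log B$.
\end{Lemma}

\begin{proof}
Since $0\le\Psi\le\log B$,
\[
\sum_{t=1}^kw_t\le i_*\log B+\sum_{t=1}^{k-i_*}(\Psi_t-\Psi^-_{t+i_*}),
\]
and likewise for the second chain. It suffices to show that each term of the last sum has expectation at most $2$.

\emph{Case $\nu>1$.} Lemma \ref{lem:forced}(c) with $a=1$ gives $\E^*[A^-_{t+2}\mid\cF_t]\preceq A_t$. By Lemma \ref{lem:psi}(c) and Jensen's inequality, $\E^*\Psi^-_{t+2}\ge\E^*\Psi_t$.

\emph{Case $\nu=1$.} Let $v=(I_n+A_t)^{-1}y$ and $E=\{v^TA^-_{t+i_*}v>v^TA_tv\}$. By Lemma \ref{lem:psi}(c), $\Psi_t-\Psi^-_{t+i_*}\le\one_E\log B$. If $v^TA_tv=0$, then $X^Tv=0$ and $E$ does not occur. Otherwise Markov's inequality, subadditivity of $z^{3/4}$ and Lemma \ref{lem:forced}(c) give
\[
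\PP^*(E\mid\cF_t)\le e^{2-i_*}\sum_j\Big\{\frac{\lambda_{t,j}(X_j^Tv)^2}{v^TA_tv}\Big\}^{3/4}\le e^{2-i_*}\Lambda(\eta_t).
\]
As $W_k\le2(k+1)\ell$, Lemma \ref{lem:forced}(b) shows that $\PP^*\le e^{Ck\ell}\PP$ on $\cF_k$. For small $c_1$, the definition of $\cK$ then gives
\[
\PP^*\{\Lambda(\eta_t)>C_2nq\}\le e^{Ck\ell-q/2}\le e^{-q/4}\le1/(1+\log B).
\]
By the choice of $i_*$, we conclude that $\PP^*(E)\le2/(1+\log B)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:meet}]
Let $x_0,\tilde x_0\in\cK$ and put $\ell_*=\ell+i_*\log B$. Let $\varepsilon=c_2/p^2$, where $c_2$ is a small constant chosen in Step 3. We apply Lemma \ref{lem:work} at horizons of at most $C\ell_*$, and check in Step 5 that this is allowed.

\emph{Step 1: the likelihood becomes negligible.} Put $Y_t=\sum_j\|X_j\|\lambda_{t,j}^{1/2}$, so that $\tr A_t\le Y_t^2$. We have $Y_0\le p\|X\|_Fe^\ell\le e^{2\ell}$. Lemma \ref{lem:forced}(c) gives $\E^*Y_t\le e^{2\ell-t}$. By Jensen's inequality, $\E^*\cE(x_t)\le Ce^{\ell-2t/5}$. We can therefore choose an integer $k_1$ with $16\ell\le k_1\le C\ell$ and
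\begin{equation}\label{eq:err}
\sum_{t\ge k_1}\E^*[\cE(x_t)+\cE(\tilde x_t)]\le\varepsilon .
\end{equation}
Since $|\zeta_0-\tilde\zeta_0|\le2\ell$, Lemma \ref{lem:prop} gives $\zeta_t=\tilde\zeta_t$ for all $t\ge k_1$.

\emph{Step 2: the local precisions remain moderate.} By Lemma \ref{lem:local}(b), the processes
\[
(F_0\cdots F_{t-1})^{-1}\sum_j\eta_{t,j}^{-1/2}\qquad\text{and}\qquad2^{-t}\sum_j(1+\nu\eta_{t,j})^{1/2}
\]
are supermartingales under $\PP^*$, with initial values at most $Cpe^{\ell/2}$. By Lemma \ref{lem:forced}(a), $\log(F_0\cdots F_{k_1-1})\le Ck_1+W_{k_1}$. By Lemma \ref{lem:work}, this has expectation at most $C\ell_*$. Apply Markov's inequality to these three quantities, for both chains. It shows that the event
\[
\Omega=\{|u_{k_1}|\le C\ell_*,\ |\tilde u_{k_1}|\le C\ell_*\}\in\cF_{k_1}
\]
has $\PP^*(\Omega)\ge9/10$ for a suitable $C$.

\emph{Step 3: the local precisions meet.} By Lemma \ref{lem:mono}(a), there is an integer $k_2\le C\ell_*$ with the following property. On $\Omega$, for every nondecreasing $\psi$ with values in $[0,1]$, the function $P_0^{k_2}\psi$ is within $\varepsilon$ of $\pi_\eta(\psi)$ at every $\eta_{k_1,j}$ and $\tilde\eta_{k_1,j}$.

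Put $t=k_1+k_2$. Apply Lemma \ref{lem:mono}(b) backwards in time to $\psi,P_0\psi,\dots,P_0^{k_2-1}\psi$. With \eqref{eq:err}, this yields
\[
\big|\E^*[\one_\Omega\{\psi(\eta_{t,j})-\pi_\eta(\psi)\}]\big|\le2\varepsilon,\qquad
\E^*[\one_\Omega|\psi(\eta_{t,j})-\psi(\tilde\eta_{t,j})|]\le4\varepsilon .
\]
We use these bounds for indicators of half-lines. For $b>0$,
\[
\min(1,|u_{t,j}-\tilde u_{t,j}|)\le\one\{|u_{t,j}|>b\}+\int_{-b-1}^{b+1}\big|\one\{u_{t,j}>z\}-\one\{\tilde u_{t,j}>z\}\big|\,dz .
\]
Taking $b=2\log(1/\varepsilon)$ gives
\[
\E^*[\one_\Omega\min(1,|u_{t,j}-\tilde u_{t,j}|)]\le Ce^{-b/2}+4\varepsilon+8(b+1)\varepsilon\le C\sqrt\varepsilon .
\]
At the next step, Lemma \ref{lem:gamma} gives $\TV(G_j^0,\tilde G_j^0)\le2s\min(1,|u_{t,j}-\tilde u_{t,j}|)$. Put $k=t+1\le C\ell_*$. Lemma \ref{lem:mono}(c), Lemma \ref{lem:local}(c) and \eqref{eq:err} now show that
\[
\PP^*(\Omega\cap\{\eta_k\ne\tilde\eta_k\})\le Cp\sqrt\varepsilon .
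\]
This last constant $C$ does not depend on $c_2$. Choose $c_2$ so that the bound is at most $1/10$.

\emph{Step 4: return to the original law.} By Lemma \ref{lem:work}, $W_k\le C\ell_*$ with $\PP^*$-probability at least $9/10$. So $\PP^*(x_k=\tilde x_k,\ W_k\le C\ell_*)\ge7/10$. Lemma \ref{lem:forced}(b) gives $\PP(x_k=\tilde x_k)\ge e^{-C\ell_*}$.

\emph{Step 5: constants.} We have $i_*\le C\log(2C_3n\ell)$. Hence $k\ell\le Cn\ell^3\log(2C_3)$. This is at most $c_1q$ when $C_3$ is large, and we fix such a $C_3$.

It remains to check that $\ell_*\le C\log(DB^\chi)$. This is clear for $\nu>1$. For $\nu=1$, it follows from $i_*\le C\log(2n\ell)$ and
\[
\log B\,\log\ell\le\ell+\log B\,\log(1+\log B),
\]
which holds because $\log z\le z$ for $z=\ell/(1+\log B)$.
\end{proof}

\subsection{Tails of the meeting time}

\begin{proof}[Proof of Theorem \ref{th:main}]
The pair $(x_{L+t},\tilde x_t)_{t\ge1}$ is a Markov chain of coupled copies of $P$. Once its components are equal, Steps 3 and 4 of the sampler make the full states equal.

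Take $\cK$ and $k$ from Proposition \ref{prop:meet}. By Proposition \ref{prop:gap}, there is an integer $J$ with $k\le J\le(DB^\chi)^C$ such that $P^J$ has norm at most $1/64$ on mean-zero functions. For every $j\ge J$, the operator $\one_{\cK^c}P^j\one_{\cK^c}$ then has norm at most $\pi(\cK^c)+1/64\le1/32$ on $L^2(\pi)$.

Fix an integer $K\ge1$, and call $t=J,2J,\dots,4KJ$ the checkpoints. We argue as for walks on expanders \citep{aks}. A stationary chain lies outside $\cK$ at $K$ specified checkpoints with probability at most $32^{-K}$. So it lies outside $\cK$ at $K$ or more checkpoints with probability at most $2^{4K}32^{-K}=2^{-K}$.

The slice step preserves the prior, so $(\eta_1,\xi_0)$ has law $\pi_0$. If it had law $\pi$ instead, $(x_t)_{t\ge1}$ would be stationary. Apply Lemma \ref{lem:warm} to the conditional probability of the above event given $(\eta_1,\xi_0)$. For each of our two chains, the event has probability at most $CD\,2^{-cK/p}$.

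If it occurs for neither chain, the pair is in $\cK\times\cK$ at $K$ or more checkpoints. From each such checkpoint, the chains meet within $J$ steps with conditional probability at least $(DB^\chi)^{-C}$. The strong Markov property gives
\[
\PP(\tau>L+5KJ)\le CD\,2^{-cK/p}+\{1-(DB^\chi)^{-C}\}^K .
\]
Thus $\PP(\tau>L+t)\le CD\exp\{-t(DB^\chi)^{-C}\}$ for all $t\ge0$. Finally, $\min(1,ae^{-z})\le2e^{-z/\log_2a}$ for $a\ge2$. Since $\chi\ge1$, enlarging $C$ gives the stated form.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Put $a=\tr A=B^{-1/2}e^{-u_1-\zeta}$. Then
\[
\cL=(1+a)^{-1/2}\Big\{\frac{4(1+a)}{4+a}\Big\}^N,\qquad|\log\cL|\le Na,\qquad\pi_0(a^{1/5})\le CB^{-1/10}.
\]
The event $2\le a\le3$ has prior probability at least $cB^{-1/4}$, and on it $\cL\ge B^{1/2}/2$. Hence $\pi_0(\cL)\ge cB^{1/4}$. As $n\to\infty$, it follows that $\pi(a\le1/N)\to0$, whereas $\pi_0(a\le1/N)\to1$.

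Compare the sampler with the one for $X=0$, which preserves $\pi_0$. Started from $\pi_0$, the two local updates differ in total variation by at most $\pi_0(\cE)\le CN^{1/5}B^{-1/10}$. The two Metropolis acceptance probabilities differ by at most $\min(1,Na+Na^*)\le(Na)^{1/5}+(Na^*)^{1/5}$, where $a^*$ is the value at the proposal. Under $\pi_0$, this also has mean at most $CN^{1/5}B^{-1/10}$.

Markov kernels contract total variation, so the law of $x_t$ is within $CtN^{1/5}B^{-1/10}$ of $\pi_0$. Take $t=\lceil B^{1/11}\rceil$. For large $n$, the law of $\tilde x_t$ is at distance at least $3/4$ from $\pi$.

The law of $x_1$ has a density with respect to $\pi$. Approximating it in $L^1(\pi)$ by bounded densities and using Proposition \ref{prop:gap}, we see that the law of $x_{L+t}$ tends to $\pi$ in total variation as $L\to\infty$. Therefore $\PP(\tau>L+t)\ge\PP(x_{L+t}\ne\tilde x_t)\ge1/2$ for large $L$.
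\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compact}]
Let $I$ be the support of $f$. In this proof, constants may depend on the data. Since $|\partial_\zeta\log\cL|\le n/2+\log B$, every proposal in $I$ is accepted with probability at least $c$. So at every iteration, $\zeta'=\tilde\zeta'$ with conditional probability at least $c$ given $(\eta',\tilde\eta')$.

Lemma \ref{lem:warm} still holds: its first claim now needs only $\pi_0(\cL)>0$, and the proof of the second is unchanged. Proposition \ref{prop:gap} also holds. In its proof, define $\mu$ with the uniform density on $I$ in place of $f$, and use the preceding paragraph in place of \eqref{eq:accept}. By the proof of Theorem \ref{th:main}, it now suffices to show that $\PP(\eta_2=\tilde\eta_2)$ is bounded away from zero over $|x_0|,|\tilde x_0|\le\ell$, for any fixed $\ell$.

At the first step, Lemma \ref{lem:local}(a) shows that all $m_j,\tilde m_j$ are at most $C$ with probability at least $1/2$. If also $U_j\ge1/2$, then $T_j,\tilde T_j\in[c,C]$. The densities of $G_j$ and $\tilde G_j$ then lie between $cz^{s-1}$ and $Cz^{s-1}$ on $(0,e^{-\ell})$. For small $\varepsilon$, either coupling sends both $\eta_{1,j}$ and $\tilde\eta_{1,j}$ into $[c\varepsilon,C\varepsilon]$ with probability at least $c\varepsilon^s$. So this happens for all $j$ with probability at least some $c_\varepsilon>0$.

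At the second step, \eqref{eq:g} gives $\|g\|\le\|r\|+\|\delta\|+\|y\|/\sigma$, and likewise for $\tilde g$. As $Q,\tilde Q\in[b_0,b_0+\|y\|^2]$, the probability that $\sigma=\tilde\sigma$ exceeds any given level is bounded away from zero. Hence all $m_j,\tilde m_j$ are at most $\varepsilon$ with conditional probability at least some $c_\varepsilon'>0$.

For fixed $U_j\in(0,1)$, and uniformly on these events, both $G_j$ and $\tilde G_j$ converge in total variation as $\varepsilon\to0$ to $G_{0,T}$, where $T=(U_j^{-1/s}-1)/\nu$. By dominated convergence and Lemma \ref{lem:mono}(c), a small enough $\varepsilon$ makes $\eta_2=\tilde\eta_2$ with conditional probability at least $1/2$.
\end{proof}

\end{document}
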